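\documentclass[12pt]{article}
\usepackage[margin=.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}

\title{Is the First Snapshot Needed in Proper Orthogonal Decomposition with Difference Quotients?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locke and Singler [arXiv:2106.10224] showed that one snapshot and the difference quotients (DQs) suffice for optimal pointwise in time error bounds in proper orthogonal decomposition (POD). In this work, we ask whether that snapshot can be removed too. For the unforced heat equation with diffusivity $\nu$ on $\Omega\subset\mathbb R^d$, the answer depends on $d$. Let $\eps^2$ be the eigenvalue tail for POD of the DQs alone on $[0,T]$. We bound the pointwise error by $C\eps$ if $d=1$, by $\eps^{\theta-o(1)}$ with $\theta=\frac2\pi\arcsin\tanh(2\pi\nu T/|\Omega|)$ if $d=2$, and by $\exp(-(\kappa-o(1))|\log\eps|^{d/(2d-2)})$ with an explicit $\kappa$ if $d\ge3$. For backward Euler Galerkin data, these bounds are uniform in the discretization once $\eps$ is replaced by $\eps+\Delta t^m$, for any fixed $m$. For $d\ge2$, we prove that they are the exact rates for the undiscretized problem, including the constants $\theta$ and $\kappa$, under two assumptions. The spectrum must be simple and regularly spaced, as it is for almost every box, and the eigenfunction coefficients of the initial data must decay at a sufficiently fast polynomial rate.
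\end{abstract}

\section{Introduction}

Proper orthogonal decomposition (POD) extracts a small basis from simulation data, and Galerkin projection onto this basis gives a reduced order model (ROM). The POD eigenvalues give the mean square error in approximating the data exactly. Errors at individual times are harder to control, and they depend on which vectors are placed in the data set.

Kunisch and Volkwein \cite{KV} added the difference quotients (DQs) of the snapshots to the data, and Iliescu and Wang \cite{IW} asked whether this is necessary. Koc et al.\ \cite{Koc} proved that the DQs yield optimal pointwise in time error bounds, and that these bounds can fail without them. Locke and Singler \cite{LS} then showed that, once the DQs are present, every snapshot but the first can be discarded. Later, Garc\'ia-Archilla, John, and Novo \cite{GJN} allowed the mean of the snapshots in place of the first one, and Janes and Singler \cite{JS} extended the approach to second DQs. In the opposite direction, Garc\'ia-Archilla and Novo \cite{GN} kept the snapshots, removed the DQs, and obtained H\"older type pointwise bounds for smooth data.

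All of the pointwise bounds that we know keep at least one snapshot, or an average of snapshots. For arbitrary data this is unavoidable, since a constant sequence has zero DQs. However, a solution of the unforced heat equation is determined by its time derivative on any time interval. This suggests the following question: \textit{For the heat equation, can the first snapshot be removed as well, and if not, how much accuracy is lost without it?}

We show that the answer depends on the space dimension $d$. Let $\eps_r^2$ be the sum of the neglected eigenvalues for POD of the DQs alone. With the first snapshot and one extra mode, the pointwise error is $O(\eps_r)$. Without it, we obtain the following rates.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
Dimension & Pointwise error & Constant\\
\hline
$d=1$ & $O(\eps_r)$ & \\
$d=2$ & $\eps_r^{\theta+o(1)}$ & $\theta=\frac2\pi\arcsin\tanh(2\pi\nu T/|\Omega|)$\\
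$d=3$ & $\exp\big(-(\kappa+o(1))|\log\eps_r|^{3/4}\big)$ & $\kappa=\frac43(\pi/|\Omega|)^{1/2}(8\nu T/\pi)^{3/4}$\\
\hline
\end{tabular}
\end{center}
A similar formula holds for $d>3$. As upper bounds, these rates hold on every bounded Lipschitz domain, uniformly over conforming Galerkin spaces, backward Euler time steps, and normalized initial data, provided $\Delta t^m$ is added to $\eps_r$ for an arbitrary fixed $m$ (Theorem \ref{thm:pod}). For $d\ge2$, they are the exact rates of the undiscretized problem as $r\to\infty$ when the spectrum is simple and regularly spaced and the initial data has polynomially decaying coefficients (Theorem \ref{thm:exact}). In particular, on almost every three dimensional box, no power of the eigenvalue tail bounds the pointwise error.

The proofs reduce the question to estimating the constant term of a sum $c_0+\sum c_ke^{-a_kt}$ that is small on $[0,T]$. When $\sum1/a_k<\infty$, which is the case $d=1$, this is classical M\"untz theory \cite{BE}, long used in the control of parabolic equations \cite{FR}. It is also well known that linear estimates of this kind fail when the series diverges; see, e.g., \cite{MZ}. For integer exponents, the two constants theorem \cite{Ransford} gives a H\"older estimate instead. Our main analytic contribution is the sharp estimate for exponents that follow Weyl's law, which we have not found in the literature. The tools that we borrow are credited where they are used.

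Section \ref{sec:pod} describes POD with and without the first snapshot. Sections \ref{sec:upper} and \ref{sec:rom} contain the projection and ROM error bounds. We prove the matching lower bounds in Section \ref{sec:opt} and give examples in Section \ref{sec:ex}.

\section{Proper Orthogonal Decomposition}\label{sec:pod}

We begin with notation. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, fix $\nu,T>0$, and let $A=-\nu\Delta$ with zero Dirichlet boundary conditions. The POD space $X$ is the real space $L^2(\Omega)$ or $H_0^1(\Omega)$, the latter with inner product $(\nabla u,\nabla v)_{L^2}$. The eigenvalues $0<\mu_1\le\mu_2\le\cdots$ of $A$ satisfy Weyl's law
\begin{equation}\label{eq:weyl}
\#\{k:\mu_k\le x^2\}\sim D_\Omega x^d,\qquad D_\Omega=\frac{|\Omega|}{(4\pi\nu)^{d/2}\,\Gamma(d/2+1)}.
\end{equation}

Let $V^h\subset H_0^1(\Omega)$ be finite dimensional, $N\ge2$, and $\Delta t=T/(N-1)$. Given $u^1\in V^h$, the snapshots $u^j\in V^h$ and the DQs $\partial u^j=(u^{j+1}-u^j)/\Delta t$ are determined by
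\begin{equation}\label{eq:be}
(\partial u^j,v)_{L^2}+\nu(\nabla u^{j+1},\nabla v)_{L^2}=0\quad\forall v\in V^h,\qquad j=1,\dots,N-1.
\end{equation}

\subsection{POD with the First Snapshot and Difference Quotients}

The approach of \cite{LS} selects an orthogonal projection $\Pi$ of rank $r$ in $X$ that minimizes
\[
\|u^1-\Pi u^1\|_X^2+\sum_{j=1}^{N-1}\Delta t\,\|\partial u^j-\Pi\partial u^j\|_X^2.
\]
If $E_r^{DQ1}$ denotes the minimum, then \cite[Theorem 3.4]{LS} states that
\begin{equation}\label{eq:ls}
\max_{1\le j\le N}\|u^j-\Pi u^j\|_X^2\le2\max\{T,1\}\,E_r^{DQ1}.
\end{equation}

\subsection{POD with Difference Quotients Only}

Deleting the first snapshot gives the POD operator $K_0g=\sum_{j=1}^{N-1}\Delta t\,g^j\partial u^j$, defined on $\mathbb R^{N-1}$ with weights $\Delta t$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values and $\varphi_1,\varphi_2,\dots$ its POD modes. Let $\Pi_r^X$ be the orthogonal projection onto $X_r=\operatorname{span}\{\varphi_i\}_{i=1}^r$. The usual error formula reads
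\begin{equation}\label{eq:tail}
\sum_{j=1}^{N-1}\Delta t\,\|\partial u^j-\Pi_r^X\partial u^j\|_X^2=\sum_{i>r}\sigma_i^2=:\eps_r^2.
\end{equation}
Using the trial space $X_r+\operatorname{span}\{u^1\}$ gives $E_{r+1}^{DQ1}\le\eps_r^2$. By \eqref{eq:ls}, the approach of \cite{LS} with $r+1$ modes therefore has pointwise error $O(\eps_r)$. This is our benchmark.

\section{Error Bounds Without the First Snapshot}\label{sec:upper}

We first define the rates for a general sequence with about $Dx^q$ terms below $x^2$. For $E\ge0$, let
\begin{equation}\label{eq:psi}
\Psi(E)=\begin{cases}\theta E,&q=2,\\ \kappa E^{q/(2q-2)},&q>2,\end{cases}
\end{equation}
where
\[
\theta=\frac2\pi\arcsin\tanh\frac T{2D},\qquad
\kappa=\frac{q-1}q\,B^{-\frac1{q-1}}\Big(\frac{8T}\pi\Big)^{\frac q{2q-2}},\qquad
B=\frac{2\sqrt\pi\,\Gamma(q/2+1)}{\Gamma((q+1)/2)}\,D.
\]
The constant $B$ is chosen so that
\begin{equation}\label{eq:abel}
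\frac1\pi\int_0^x\sqrt{x^2-\rho^2}\;d(B\rho^{q-1})=Dx^q.
\end{equation}
For $0<\eta<1$ and $0<\eps\le1$, define
\[
M_\eta(\eps)=\begin{cases}\eps,&q<2,\\ \exp\big(-(1-\eta)\Psi(\log(1/\eps))\big),&q\ge2,\end{cases}
\]
and set $M_\eta(\eps)=1$ for $\eps>1$. This function is nondecreasing, $M_\eta(2\eps)\le CM_\eta(\eps)$, and $\min\{\eps,1\}\le CM_\eta(\eps)$. Taking $(q,D)=(d,D_\Omega)$ gives the rates in the introduction.

\subsection{Exponential Sums}

By a \textit{normalized sum} we mean a function
\[
f(t)=c_0+\sum_{k\ge1}c_ke^{-a_kt},\qquad0<a_1\le a_2\le\cdots,\qquad c_k\in\mathbb R,\qquad\sum_{k\ge0}|c_k|\le1.
\]
It is analytic and bounded by $1$ in the right half-plane.

For $S>0$, the function $\vartheta_S(w)=\arcsin(S/w)$ maps the right half-plane, slit along $(0,S]$, onto the strip $0<\Re\vartheta<\pi/2$. Thus $h_S=\frac2\pi\Re\vartheta_S$ is the harmonic measure of the slit. Since $\Re\arcsin(x+iy)=x(1+O(x^2+y^2))$ near the origin,
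\begin{equation}\label{eq:hm}
h_S(w)=\frac{2S}\pi\big(1+O(|w|^{-2})\big)\Re\frac1w\qquad\text{as }|w|\to\infty,\ \Re w>0.
\end{equation}

The first lemma allows us to avoid any assumption on the gaps between exponents. It is in the spirit of the comparison theorems for M\"untz spaces in \cite{BEbook}, and the integral operators resemble those in \cite{vG}.

\begin{lemma}\label{lem:comp}
Let $f$ be a normalized sum with $|f|\le\eps$ on $[0,T]$. Let $g$ be a measure on $[0,T]$ with total variation $\|g\|$, and suppose $F(a)=\int e^{-at}\,dg(t)$ vanishes at points $0<z_1<\dots<z_n$ with $z_k<a_k$. Then
\[
|F(0)c_0|\le\|g\|\,\eps+\sup_{a\ge a_{n+1}}|F(a)|\sum_{k>n}|c_k|.
\]
\end{lemma}

\begin{proof}
The operators
\[
(S_kf)(t)=\frac{z_k}{a_k}f(t)+\Big(1-\frac{z_k}{a_k}\Big)\int_0^tz_ke^{-z_k(t-s)}f(s)\,ds
\]
are contractions on $C[0,T]$. For $b\ne z_k$, the operator $S_k$ maps $e^{-bt}$ to $m_k(b)e^{-bt}$ plus a multiple of $e^{-z_kt}$, where $m_k(b)=(1-b/a_k)/(1-b/z_k)$. The functional $\ell(f)=\int S_n\cdots S_1f\,dg$ has norm at most $\|g\|$, and $\ell(1)=F(0)$. For $j\le n$ we have $\ell(e^{-a_jt})=0$, because $m_j(a_j)=0$. For $j>n$ we have $\ell(e^{-a_jt})=F(a_j)\prod_km_k(a_j)$ with $0\le m_k(a_j)\le1$. Apply $\ell$ to $f$ term by term.
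\end{proof}

The next lemma treats $q=2$. The measure in its proof comes from Carleman's formula \cite{Aizenberg}.

\begin{lemma}\label{lem:two}
Let $f$ be a normalized sum with $a_k>k+\frac12$ for all $k$, and with $|f|\le\eps\le1$ on $[0,T]$. Then
\[
|c_0|\le(3+T/\pi)\,\eps^\theta,\qquad\theta=\tfrac2\pi\arcsin\tanh(T/2).
\]
\end{lemma}

\begin{proof}
Let $E=\log(1/\eps)$ and $S=\tanh(T/2)$. On the unit disc slit along $[e^{-T},1)$, define
\[
\Phi(z)=\exp\Big(\frac{2E}\pi\,\vartheta_S\Big(\frac{1-z}{1+z}\Big)\Big).
\]
This bounded analytic function has modulus $1$ on the circle and $e^E$ on the slit. It is positive on $(-1,0]$, and $\Phi(0)=e^{\theta E}$. Put
\[
F(a)=\frac1\pi\int_{e^{-T}}^1x^{a-1}\Im\Phi(x+i0)\,dx,\qquad I(a)=\int_0^1x^{a-1}\Phi(-x)\,dx.
\]
The substitution $x=e^{-t}$ shows that $F$ has the form in Lemma \ref{lem:comp}, with $\|g\|\le Te^E/\pi$.

Cut the slit disc along $(-1,0]$ as well, and apply Cauchy's theorem to $z^{a-1}\Phi(z)/(2\pi i)$ for $a>0$. The slit contributes $F(a)$, the new cut contributes $-\pi^{-1}\sin(\pi a)I(a)$, and the circle contributes at most $1$ in modulus. Hence
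\begin{equation}\label{eq:carleman}
\big|F(a)-\pi^{-1}\sin(\pi a)I(a)\big|\le1.
\end{equation}
Letting $a\to0$ gives $F(0)\ge e^{\theta E}-1$.

The function $I$ decreases to zero. Let $n\ge0$ be the least integer with $I(n+\frac32)\le\pi$. For $1\le k\le n$ we have $I(k\pm\frac12)>\pi$, so \eqref{eq:carleman} shows that $F$ has a zero $z_k\in(k-\frac12,k+\frac12)$. Also, $|F(a)|\le2$ for $a\ge n+\frac32$. Lemma \ref{lem:comp} gives $(e^{\theta E}-1)|c_0|\le T/\pi+2$, and the result follows since $|c_0|\le1$.
\end{proof}

For $q>2$ we pass from the heat equation to the wave equation. Such transmutations are standard in control theory \cite{Miller,EZ}. Here we need the precise length of the interval on which the wave is small.

\begin{lemma}\label{lem:wave}
For $0<\delta<1$ there are $t_1,c,C>0$, depending only on $\delta$ and $T$, with the following property. If $f$ is a normalized sum with $|f|\le e^{-E}\le1$ on $[0,T]$, then
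\[
W(s)=c_0+\sum_{k\ge1}c_ke^{-a_kt_1}\cos(s\sqrt{a_k})
\]
satisfies $|W(s)|\le Ce^{-cE}$ for $0\le s\le(1-\delta)\sqrt{8TE/\pi}$.
\end{lemma}

\begin{proof}
The two constants theorem gives $|f(t)|\le e^{-Eh_T(t)}$ for $\Re t>0$. By \eqref{eq:hm}, we can choose $t_1>1$ such that $h_T(t)\ge(1-\frac\delta2)\frac{2T}\pi\Re\frac1t$ for $\Re t\ge t_1-1$. Then choose $\varrho\ge1$ with $\varrho/(t_1+\varrho)\ge1-\frac\delta2$. On the circle with diameter $[-1,\varrho]$ we have $|t|\ge1$, $\Re\frac1t\le\frac1\varrho$, and $\Re\frac1{t_1+t}\ge\frac1{t_1+\varrho}$. Therefore, on this circle,
\[
|f(t_1+t)|\le\exp\Big(-(1-\delta)\frac{2TE}{\pi\varrho}\Big).
\]
Define
\[
P_s(t)=\sum_{n\ge0}\frac{n!\,s^{2n}}{(2n)!\,t^{n+1}}=\frac1t+\frac{s^2}{2t^2}\int_0^1e^{s^2(1-v^2)/(4t)}\,dv.
\]
Integrating the series around the circle gives $\frac1{2\pi i}\oint e^{-at}P_s(t)\,dt=\cos(s\sqrt a)$, and so $W(s)=\frac1{2\pi i}\oint f(t_1+t)P_s(t)\,dt$. The integral form of $P_s$ gives $|P_s(t)|\le(1+s^2)e^{s^2/(4\varrho)}$ on the circle. Since $s^2/4\le(1-\delta)^2\,2TE/\pi$, the result follows.
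\end{proof}

\begin{theorem}\label{thm:sums}
Let $q,D>0$ and $0<\eta<1$. Let $(\mu_k)$ be any positive nondecreasing sequence with
\[
\limsup_{x\to\infty}x^{-q}\,\#\{k:\mu_k\le x^2\}\le D.
\]
There is a constant $C$, depending only on these data and $T$, such that every normalized sum with $a_k\ge\mu_k$ for all $k$ and $|f|\le\eps$ on $[0,T]$ satisfies $|c_0|\le CM_\eta(\eps)$.
\end{theorem}

\begin{proof}
We may assume that $E=\log(1/\eps)$ is large. For $h>0$, the map
\[
f\mapsto\frac{f(\cdot+h)-e^{-a_kh}f}{1-e^{-a_kh}}
\]
removes the $k$th term and preserves $c_0$. It shortens the interval by $h$, and it multiplies the supremum and the sum of the $|c_j|$ by at most $2/(1-e^{-\mu_1h})$. Thus we can discard any fixed number of leading exponents, at the cost of a constant factor and an arbitrarily small decrease in $T$.

Now let $D'>D$, and let $(\alpha_k)$ be a positive nondecreasing sequence with $\#\{k:\alpha_k\le x^2\}\sim D'x^q$. There is a $k_0$ with $\mu_{k+k_0}>\alpha_k$ for all $k$, so we may assume that
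\begin{equation}\label{eq:dom}
a_k>\alpha_k\quad\text{for all }k.
\end{equation}
Because $\theta$ and $\kappa$ are continuous in $(D,T)$ and $\eta$ is arbitrary, it suffices to prove the bound with $D'$ in place of $D$.

\textit{Case $q<2$.} Take $\alpha_k=(k/D')^{2/q}$, so that $\sum1/\alpha_k<\infty$. Under this condition, the Remez inequality for M\"untz spaces \cite{BE} gives $\sup_{[0,1]}|p|\le C\sup_{[e^{-T},1]}|p|$ for all $p\in\operatorname{span}\{1,x^{\alpha_1},x^{\alpha_2},\dots\}$. Hence $1$ is not in the closed span of the functions $e^{-\alpha_kt}$ in $C[0,T]$. The Hahn--Banach theorem gives a measure $g$ with $F(0)=1$ and $F(\alpha_k)=0$ for all $k$. Letting $n\to\infty$ in Lemma \ref{lem:comp} yields $|c_0|\le\|g\|\eps$.

\textit{Case $q=2$.} Take $\alpha_k=(k+\frac12)/D'$ and apply Lemma \ref{lem:two} to $f(D't)$ on $[0,T/D']$.

\textit{Case $q>2$.} Let $B'$ correspond to $D'$, and set $\rho_j=(j/B')^{1/(q-1)}$. Let $(\alpha_k)$ list the numbers $\rho_j^2+\pi^2l^2$, for $j,l\ge1$, with multiplicity. By \eqref{eq:abel},
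\[
\#\{k:\alpha_k\le x^2\}=\sum_{\rho_j\le x}\Big\lfloor\pi^{-1}\sqrt{x^2-\rho_j^2}\Big\rfloor\sim D'x^q.
\]
Fix a small $\delta>0$, let $J=\lfloor(1-\delta)\sqrt{8TE/\pi}\rfloor$, and define
\[
F_0(a)=\prod_{j=1}^J\frac{\sin\sqrt{a-\rho_j^2}}{\sqrt{a-\rho_j^2}}.
\]
Then $|F_0(a)|\le1$ for $a\ge\rho_J^2$, and
\begin{equation}\label{eq:F0}
\log F_0(0)=\sum_{j=1}^J\log\frac{\sinh\rho_j}{\rho_j}\sim\frac{q-1}q\,(B')^{-\frac1{q-1}}J^{\frac q{q-1}}.
\end{equation}
By the classical formula for the Kaiser--Bessel window, the $j$th factor of $F_0$ equals
\[
\int_0^1I_0\big(\rho_j\sqrt{1-s^2}\big)\cos(s\sqrt a)\,ds,
\]
where $I_0$ is the modified Bessel function. Taking convolutions, $F_0(a)=\int_0^Jg_0(s)\cos(s\sqrt a)\,ds$ with $g_0\ge0$ and $\|g_0\|_{L^1}=F_0(0)$.

Let $n$ be the number of $\alpha_k\le\rho_J^2$, so that $n=O(J^{q/(q-1)})$. The numbers $\alpha_1,\dots,\alpha_n$ are zeros of $F_0$, counted with multiplicity. Hence
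\[
F(a)=F_0(a)\prod_{k=1}^n\frac{1-a/a_k}{1-a/\alpha_k}
\]
is entire and vanishes at $a_1,\dots,a_n$. By \eqref{eq:dom}, $|F(a_k)|\le1$ for $k>n$.

Next we write $F$ as a cosine transform. If $H(a)=\int_0^Jg(s)\cos(s\sqrt a)\,ds$ and $H(\alpha)=0$, then $H(a)/(\alpha-a)$ has the same form, with density
\[
s\mapsto\alpha^{-1/2}\int_s^J\sin\big((s'-s)\sqrt\alpha\big)g(s')\,ds'.
\]
The $k$th rational factor in $F$ equals $\frac{\alpha_k}{a_k}+(1-\frac{\alpha_k}{a_k})\frac{\alpha_k}{\alpha_k-a}$. Applying these factors one at a time gives $F(a)=\int_0^Jg(s)\cos(s\sqrt a)\,ds$ with
\[
\|g\|_{L^1}\le F_0(0)(1+J\rho_J)^n=e^{o(E)},
\]
where we used $q/(q-1)<2$. Lemma \ref{lem:wave} now gives
\[
\Big|c_0F_0(0)+\sum_{k>n}c_ke^{-a_kt_1}F(a_k)\Big|=\Big|\int_0^JW(s)g(s)\,ds\Big|\le1
\]
for large $E$. Thus $|c_0|\le2/F_0(0)$, and \eqref{eq:F0} gives the result if $\delta$ is small enough.
\end{proof}

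\subsection{Pointwise Error Bounds}

In this subsection and in Section \ref{sec:rom}, $(q,D)=(d,D_\Omega)$ and $(\mu_k)$ is the sequence in \eqref{eq:weyl}. We fix $0<\eta<1$ and an integer $m\ge1$. Constants depend only on $\Omega$, $\nu$, $T$, $\eta$, and $m$. The following lemma takes the place of \cite[Lemma 3.3]{LS}.

\begin{lemma}\label{lem:disc}
Let $\{u^j\}$ solve \eqref{eq:be} with $\|u^1\|_X\le1$, and let $\ell$ be a linear functional on $X$ of norm at most $1$. If $\sum_j\Delta t\,|\ell(\partial u^j)|^2\le\eps^2$, then
\[
\max_{1\le j\le N}|\ell(u^j)|\le CM_\eta(\eps+\Delta t^m).
\]
\end{lemma}

\begin{proof}
Let $\mu_k^h$ be the Galerkin eigenvalues of $A$ on $V^h$. The min-max principle gives $\mu_k^h\ge\mu_k$. The eigenvectors can be chosen orthonormal in $X$, and expanding $u^1$ in them gives
\[
\ell(u^j)=\sum_kc_ke^{-a_k(j-1)\Delta t},\qquad a_k=\frac{\log(1+\Delta t\,\mu_k^h)}{\Delta t},\qquad\sum_k|c_k|\le1.
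\]
In particular $|\ell(u^j)|\le1$, so we may assume that $\eps$ and $\Delta t$ are small. Since $|\ell(u^j)-\ell(u^1)|\le\sqrt T\eps$, it suffices to bound $\ell(u^1)$.

Fix a small $\delta>0$. If $\Delta t\,\mu_k^h\le\delta$, then $a_k\ge(1-\delta)\mu_k$. Otherwise, $a_k\ge\log(1+\delta)/\Delta t$. Hence
\[
f(t)=-\ell(u^1)+\sum_{\Delta t\,\mu_k^h\le\delta}c_ke^{-a_kt}
\]
satisfies $|f|\le\sqrt T\eps+C\Delta t^m$ at the grid points in $[\delta,T]$. Also, $|f^{(m)}|\le\sup_{a>0}a^me^{-a\delta}$ on $[\delta,T]$. Interpolation at $m$ consecutive grid points gives $|f|\le C(\eps+\Delta t^m)$ on all of $[\delta,T]$.

Apply Theorem \ref{thm:sums} to $\frac12f(\delta+\cdot)$ on $[0,T-\delta]$, with the sequence $(1-\delta)\mu_k$ and with $\eta/2$ in place of $\eta$. For small enough $\delta$, the continuity of $\theta$ and $\kappa$ gives the result.
\end{proof}

\begin{theorem}\label{thm:pod}
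Let $\{u^j\}$ solve \eqref{eq:be} with $\|u^1\|_X\le1$, and compute the POD modes from the DQs only. Then
\begin{equation}\label{eq:main}
\max_{1\le j\le N}\|u^j-\Pi_r^Xu^j\|_X\le CM_\eta(\eps_r+\Delta t^m),
\end{equation}
where $C$ is independent of $V^h$, $N$, $u^1$, and $r$.
\end{theorem}

\begin{proof}
For a unit vector $v\in X$, let $\ell(u)=(u-\Pi_r^Xu,v)_X$. By \eqref{eq:tail}, Lemma \ref{lem:disc} applies with $\eps=\eps_r$. Take the supremum over $v$.
\end{proof}

\begin{remark}
The term $\Delta t^m$ cannot simply be deleted. If the snapshots are linearly independent, then $u^1$ is not in the span of the DQs \cite[Lemma 3.1]{LS}, although $\eps_{N-1}=0$.
\end{remark}

\begin{remark}
Suppose that \eqref{eq:be} has a time independent forcing, with discrete steady state $u^\infty$. Then $u^j-u^\infty$ solves the unforced problem and has the same DQs. If $\|u^1-u^\infty\|_X\le1$, the right side of \eqref{eq:main} therefore bounds the distance from $u^\infty$ to the affine space $u^1+X_r$. In this sense, our rates measure how well modes computed from a transient capture the steady state.
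\end{remark}

\section{Reduced Order Modeling}\label{sec:rom}

As in \cite{LS}, the ROM solution $u_r^j\in X_r$ solves \eqref{eq:be} with $V^h$ replaced by $X_r$, starting from $u_r^1=\Pi_r^Xu^1$. Let $R_r$ be the Ritz projection onto $X_r$.

\begin{theorem}\label{thm:rom}
Let $\|u^1\|_{H_0^1}\le1$, and compute the POD modes from the DQs only. If $X=H_0^1(\Omega)$, then
\[
\max_j\|u^j-u_r^j\|_{H_0^1}\le CM_\eta(\eps_r+\Delta t^m).
\]
If $X=L^2(\Omega)$, then
\[
\max_j\|u^j-u_r^j\|_{L^2}\le CM_\eta(\tilde\eps_r+\Delta t^m),\qquad\tilde\eps_r^{\,2}=\sum_{i>r}\sigma_i^2\|\varphi_i-R_r\varphi_i\|_{L^2}^2.
\]
\end{theorem}

\begin{proof}
Both schemes are contractive in $X$, so we may assume that $\eps_r\le1$ in the first case and $\tilde\eps_r\le1$ in the second. Let $\xi^j=u^j-R_ru^j$ and $\phi^j=u_r^j-R_ru^j$. Then
\[
(\partial\phi^j,v)_{L^2}+\nu(\nabla\phi^{j+1},\nabla v)_{L^2}=(\partial\xi^j,v)_{L^2}\quad\forall v\in X_r.
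\]
Following \cite[Section 4]{LS}, take $v=\partial\phi^j$ if $X=H_0^1$ and $v=\phi^{j+1}$ if $X=L^2$. The Young and Poincar\'e inequalities give
\[
\max_j\|\phi^j\|_X^2\le\|\phi^1\|_X^2+C\sum_j\Delta t\,\|\partial\xi^j\|_{L^2}^2.
\]
If $X=H_0^1$, then $R_r=\Pi_r^X$ and $\phi^1=0$. The sum is at most $C\eps_r^2$, and Theorem \ref{thm:pod} bounds $\xi^j$.

If $X=L^2$, the sum equals $\tilde\eps_r^{\,2}$ by \cite[Lemma 2.1]{LS}, and $\phi^1=\Pi_r^X\xi^1$. For $\|v\|_{L^2}=1$, the functionals $u\mapsto(u-R_ru,v)_{L^2}$ are uniformly bounded on $H_0^1$. Lemma \ref{lem:disc}, used in the space $H_0^1$, gives $\|\xi^j\|_{L^2}\le CM_\eta(\tilde\eps_r+\Delta t^m)$.

In both cases the result follows from $u^j-u_r^j=\xi^j-\phi^j$.
\end{proof}

For $d=1$, these bounds have the same form as the corresponding bounds in \cite{LS}, up to a term $O(\Delta t^m)$. Thus the first snapshot is not needed for the one dimensional test problem used there.

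\section{Optimality}\label{sec:opt}

We now show that the loss for $d\ge2$ is real and that the constants in \eqref{eq:psi} are sharp.

\begin{definition}
A sequence $0<a_1<a_2<\cdots$ is \textit{regular of type $(q,D)$} if, for some $c,p>0$,
\[
\cN(x):=\#\{k:a_k\le x^2\}=Dx^q+O(x^{q-1})\qquad\text{and}\qquad a_{k+1}-a_k\ge ck^{-p}.
\]
\end{definition}

Throughout this section, $(a_k)$ is regular of type $(q,D)$ with $q\ge2$. Given $\eta>0$, our first goal is to construct, for all large $E$, a normalized sum with
\begin{equation}\label{eq:ext}
f(t)=c_0+\sum_{a_k\le CE}c_ke^{-a_kt},\qquad\sup_{[0,T]}|f|\le e^{-E},\qquad c_0\ge e^{-(1+\eta)\Psi(E)},
\end{equation}
where $C$ does not depend on $E$. We use the function
\[
Y_S(w)=\tfrac12\Big(e^{-\frac{2E}\pi\vartheta_S(w)}+e^{-\frac{2E}\pi(\pi-\vartheta_S(w))}\Big).
\]
The two boundary values of $\vartheta_S$ on the slit add up to $\pi$, so $Y_S$ extends analytically to the whole right half-plane. It satisfies $|Y_S|\le1$ there and $|Y_S|\le e^{-E}$ on $(0,S]$.

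\subsection{The Case $q=2$}

\begin{lemma}\label{lem:ext2}
If $q=2$, then sums satisfying \eqref{eq:ext} exist for every $\eta>0$ and all large $E$.
\end{lemma}

\begin{proof}
Rescale time so that $D=1$. Then $a_k=k+O(\sqrt k)$. Fix a small $\delta>0$, let $S=\tanh((T+\delta)/2)$, and expand
\[
Y_S\Big(\frac{1-e^{-\delta}z}{1+e^{-\delta}z}\Big)=\sum_{i\ge0}y_iz^i.
\]
The $y_i$ are real, $|y_i|\le e^{-\delta i}$, and $y_0\ge\frac12\exp(-\frac{2E}\pi\arcsin S)$. With $n=\lceil2E/\delta\rceil$, the function $\sum_{i\le n}y_ie^{-it}$ is bounded by $2e^{-E}$ on $[0,T]$ for large $E$. (In this proof, $i$ is an index.)

To move the exponents from $k$ to $a_k$, let $f$ be the function with Laplace transform
\[
\hat f(\zeta)=\sum_{i=0}^n\frac{y_i}{\zeta+i}\ \prod_{k=1}^n\frac{1+\zeta/k}{1+\zeta/a_k}.
\]
Then $f=y_0+\sum_{j=1}^nc_je^{-a_jt}$. The $k$th factor in the product is $\frac{a_k}k+(1-\frac{a_k}k)\frac{a_k}{\zeta+a_k}$, which is the Laplace transform of a measure on $[0,\infty)$ with total variation $1+O(k^{-1/2})$. Hence $|f|\le e^{-E+C\sqrt n}$ on $[0,T]$.

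With $a_0=0$ and products taken over $0\le k\le n$, computing residues gives
\[
c_j=\frac{a_1\cdots a_n}{n!}\sum_{i=0}^ny_i\,\frac{\prod_{k\ne i}(k-a_j)}{\prod_{k\ne j}(a_k-a_j)}.
\]
The prefactor is at most $e^{C\sqrt n}$. Let $C_1$ be large. There are $O(\sqrt n)$ indices $k$ with $k=i$ or $|k-j|\le C_1\sqrt n$. For these, the factors in the numerator are at most $Cn$ in modulus, and those in the denominator are at least $cn^{-p}$. For every other $k$,
\[
\Big|\frac{k-a_j}{a_k-a_j}\Big|\le1+\frac{C\sqrt n}{|k-j|}.
\]
Therefore $\sum|c_j|\le e^{C\sqrt n\log n}$. Dividing $f$ by a factor $e^{o(E)}$ gives \eqref{eq:ext} if $\delta$ is small enough.
\end{proof}

\subsection{The Case $q>2$}

For a large parameter $\tau$, let
\[
R=(\tau/B)^{1/(q-1)},\qquad L=\frac{q-1}q\,\tau R.
\]
Note that $R=o(\tau)$ and $\tau\log\tau=o(L)$. We first build an analogue of the function $F_0$ whose zeros belong to the given sequence. The constants below do not depend on $\tau$.

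\begin{lemma}\label{lem:prod}
For large $\tau$, there is a set $\Lambda\subset\{\sqrt{a_k}\}$ with at most $C\tau$ points in each unit interval such that $G(\omega)=e^L\prod_{x\in\Lambda}(1-\omega^2/x^2)$ has the following properties:
\begin{enumerate}
\item[(i)] $|G(\omega)|\ge(\tau+|\omega|)^{-C\tau}e^{\tau|\Im\omega|}$ if $|\Im\omega|\ge1$;
\item[(ii)] $|G(x+i)|\le(\tau+x)^{C\tau}$ if $x\ge2R$;
\item[(iii)] $|G'(x)|\ge(\tau+x)^{-C\tau}$ if $x\in\Lambda$, and every unit interval contains a point $x$ with $|G(x)|\ge(\tau+|x|)^{-C\tau}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define
\[
\cN_*(x)=\frac1\pi\int_0^{\min\{x,R\}}\sqrt{x^2-\rho^2}\;d(B\rho^{q-1}).
\]
By \eqref{eq:abel}, $\cN_*'(x)\le qDx^{q-1}$. Also, $\cN_*'(x)\le\tau$ for $x\ge2R$. Thus $\cN_*'\le C_1\tau$ everywhere.

Go through the points $x=\sqrt{a_k}$ in increasing order, and select $x$ exactly when fewer than $\cN_*(x)$ points have been selected before it. Let $\Lambda$ be the selected set and $\cN_\Lambda$ its counting function. Then $\cN_\Lambda\le\cN_*+1$. Given $x$, let $x'\le x$ be the last rejected point, or $0$ if there is none. We have
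\[
\cN_*(x)-\cN_\Lambda(x)\le\big(\cN_*(x)-\cN_*(x')\big)-\big(\cN(x)-\cN(x')\big),
\]
and regularity gives $\cN(x)-\cN(x')\ge D(x^q-x'^q)-C_2x^{q-1}$. If $Dx^{q-1}\le2C_1\tau$, the right side of the display is at most $C_2x^{q-1}\le C\tau$. If $x-x'\le2C_2/D$, it is at most $C_1\tau(x-x')\le C\tau$. In the remaining case it is at most $(C_1\tau-\frac12Dx^{q-1})(x-x')\le0$. Hence
\begin{equation}\label{eq:discrep}
|\cN_\Lambda-\cN_*|\le C\tau,
\end{equation}
and each unit interval contains at most $C\tau$ points of $\Lambda$.

The identity $\int_0^\infty\log|(y^2+w)/(y^2+\rho^2)|\,dy=\pi(\Re\sqrt w-\rho)$ gives
\[
\int_0^\infty\log\Big|1-\frac{\omega^2}{x^2}\Big|\,d\cN_*(x)=V(\omega)-L,\qquad V(\omega)=\int_0^R\Re\sqrt{\rho^2-\omega^2}\;d(B\rho^{q-1}).
\]
For $|\Im\omega|\ge1$, the function $x\mapsto\log|1-\omega^2/x^2|$ has total variation $O(\log(2+|\omega|))$ on $[\sqrt{a_1},\infty)$. On $(0,\sqrt{a_1})$ its derivative is at most $2+2/x$ in modulus, and there $\cN_*-\cN_\Lambda=Dx^q$. Integration by parts and \eqref{eq:discrep} yield
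\[
\big|\log|G(\omega)|-V(\omega)\big|\le C\tau\log(2+|\omega|),\qquad|\Im\omega|\ge1.
\]
The integrand in $V$ is always at least $|\Im\omega|$, and it is at most $\sqrt2$ when $\omega=x+i$ with $x\ge2R$. Since $BR^{q-1}=\tau$, this proves (i) and (ii).

For real $x$,
\[
\frac{|G(x)|}{|G(x+i)|}=\prod_{\xi\in\pm\Lambda}\frac{|x-\xi|}{|x+i-\xi|}.
\]
For $x\in\Lambda$, the same formula holds for $|G'(x)|$ with the factor $\xi=x$ omitted. The factors with $|x-\xi|>1$ have product at least $e^{-C\tau}$, and there are at most $C\tau$ others. Each of these is at least $(\tau+|x|)^{-C}$ if $x\in\Lambda$, by the gap condition. The same is true if $x$ has distance at least $c/\tau$ from $\pm\Lambda$, and every unit interval contains such a point. Now (iii) follows from (i).
\end{proof}

\begin{lemma}\label{lem:flat}
Let $b=0$, or let $b\in[4R^2,\tau^3]\setminus\{a_k\}$. Set $\Gamma_0=e^L$ and $\Gamma_b=1$ for $b>0$. There are real numbers $\gamma_x(b)$ with $|\gamma_x(b)|\le\Gamma_b(\tau+x)^{C\tau}$ such that
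\[
f_b(t)=e^{-bt}+\sum_{x\in\Lambda}\gamma_x(b)e^{-x^2t}
\]
satisfies
\[
|f_b(t)|\le\Gamma_b\,\tau^{C\tau}\exp\Big(-\frac{\tau^2}4\Re\frac1t\Big)
\]
on any fixed compact subset of the right half-plane, for large $\tau$. The constants do not depend on $b$.
\end{lemma}

\begin{proof}
Let $\gamma_x(b)=2xG(\sqrt b)/((x^2-b)G'(x))$. The product formula shows that the moduli of $G(\omega)$ and $G(\omega)/(\omega^2-x^2)$ increase with $|\Im\omega|$. For $b>0$, both $|G(\sqrt b)|$ and $|G(\sqrt b)/(x^2-b)|$ are therefore at most $|G(\sqrt b+i)|\le\tau^{C\tau}$. For $b=0$ we have $G(0)=e^L$. The bound on $\gamma_x(b)$ follows from (iii).

The residues of the odd function
\[
H(\omega)=\frac{2\omega\,G(\sqrt b)\,e^{-t\omega^2}}{(\omega^2-b)\,G(\omega)}
\]
add up to $2f_b(t)$. Integrate $H$ around long rectangles with horizontal sides $\Im\omega=\pm y$, where $y=\frac\tau2\Re\frac1t\ge1$. Place the vertical sides at the points provided by (iii), so that their contributions tend to zero. We obtain $|f_b(t)|\le\frac1{2\pi}\int_{\mathbb R}|H(x+iy)|\,dx$. On this line $|2\omega/(\omega^2-b)|\le2$, and
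\[
|e^{-t\omega^2}|\,e^{-\tau y}=\exp\Big(-\frac{\tau^2}4\Re\frac1t-(\Re t)(x-x_0)^2\Big),\qquad x_0=\frac{y\Im t}{\Re t}=O(\tau).
\]
Use (i) and integrate in $x$.
\end{proof}

The sum $e^{-L}f_0$ already gives the correct power of $E$ in \eqref{eq:ext}, but not the constant $\kappa$. To reach $\kappa$, we cancel most of this sum on $[0,T]$ using terms with large exponents, which we find by the standard $\bar\partial$ correction of a cutoff function.

\begin{lemma}\label{lem:ext3}
If $q>2$, then sums satisfying \eqref{eq:ext} exist for every $\eta>0$ and all large $E$.
\end{lemma}

\begin{proof}
Fix a small $\delta>0$, let $S=T+\delta$, and define $\tau$ by $\tau^2/4=(1+2\delta)\,2SE/\pi$. Then
\begin{equation}\label{eq:L}
L=\big((1+2\delta)S/T\big)^{q/(2q-2)}\,\Psi(E).
\end{equation}
Let $g=e^{-L}f_0$, whose constant term is $e^{-L}$. On the half-plane $\mathcal H=\{\Re t>\delta\}$, let $Y(t)=Y_S(t-\delta)$.

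By \eqref{eq:hm}, we can fix $\varrho>T+2\delta$ such that
\[
h_S(t-\delta)\le\min\Big\{\frac12,\ (1+\delta)\frac{2S}\pi\Re\frac1t\Big\}\qquad\text{for }t\in\mathcal H,\ |t|\ge\varrho.
\]
For these $t$ and large $E$, we have $|Y(t)|\ge\frac14e^{-Eh_S(t-\delta)}$. On $\mathcal H\cap\{|t|\le2\varrho\}$ we have $\Re\frac1t\ge\delta/(4\varrho^2)$. Since $\tau^{C\tau}=e^{o(E)}$, Lemma \ref{lem:flat} shows that $|g|\le e^{-cE}$ on this set, and that $|g/Y|\le e^{-cE}$ on
\[
\mathcal A=\mathcal H\cap\{\varrho\le|t|\le2\varrho\}.
\]
Let $b_0=cE/(2\varrho)$. Then $e^{b_0t}g$ and $e^{b_0t}g/Y$ are bounded by $1$ on these respective sets.

Fix a smooth function $\chi$ equal to $1$ for $|t|\le\varrho$ and to $0$ for $|t|\ge2\varrho$. With $dA$ denoting area measure, define
\[
Q(t)=\frac1\pi\iint_{\mathcal A}\frac{\bar\partial\chi(\zeta)\,e^{b_0\zeta}g(\zeta)}{Y(\zeta)\,(t-\zeta)}\,dA(\zeta),\qquad v(t)=\chi(t)e^{b_0t}g(t)-Y(t)Q(t).
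\]
Then $\bar\partial v=0$ in $\mathcal H$, and $|Q|+|v|\le C/(1+|t|)$ there. By the Paley--Wiener theorem, $v(t)=\int_0^\infty\psi(a)e^{-a(t-\delta)}\,da$ with $\|\psi\|_{L^2}\le C$. On $[2\delta,T+2\delta]$ we have $\chi=1$ and $|Y|\le e^{-E}$. Hence, for $t\in[0,T]$,
\begin{equation}\label{eq:cancel}
\Big|g(t+2\delta)-e^{-b_0\delta}\int_{b_0}^{b_0+E/\delta}\psi(b-b_0)\,e^{-b(t+\delta)}\,db\Big|\le Ce^{-E},
\end{equation}
because the omitted part of the integral is also $O(e^{-E})$. Taking real parts, we may assume that $\psi$ is real.

Now use Lemma \ref{lem:flat} with $2\tau$ in place of $\tau$, and call the resulting functions $\tilde f_b$. Since $R^2=o(E)$, they are defined for all but finitely many $b$ in the range of integration. For $t\in[0,T]$ and large $E$,
\[
|\tilde f_b(t+\delta)|\le\tau^{C\tau}e^{-\tau^2/S}\le e^{-2E}.
\]
Thus \eqref{eq:cancel} remains true when $e^{-b(t+\delta)}$ is replaced by $e^{-b(t+\delta)}-\tilde f_b(t+\delta)$, which involves only the exponents $a_k$. The expression inside the modulus then has the form
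\[
e^{-L}+\sum_kc_ke^{-a_kt},\qquad|c_k|\le(\tau+\sqrt{a_k})^{C\tau}e^{-\delta a_k}\le\tau^{C'\tau}e^{-\delta a_k/2}.
\]
Dropping the terms with $a_k>8E/\delta$ changes it by $O(e^{-E})$. Finally, divide by $\tau^{C''\tau}=e^{o(L)}$ with $C''$ large. By \eqref{eq:L}, the result satisfies \eqref{eq:ext} if $\delta$ is small enough.
\end{proof}

\subsection{Exact Rates for the POD Error}

It remains to show that the POD spaces themselves suffer this loss. We consider the undiscretized problem, in which $u(t)=e^{-tA}u_0$ and the DQs become time derivatives. The POD operator is
\[
K_0:L^2(0,T)\to X,\qquad K_0g=\int_0^Tg(t)u_t(t)\,dt,
\]
and $\sigma_i$, $\varphi_i$, $\Pi_r^X$, and $\eps_r$ are defined as before.

From now on, $(a_k)$ lists the \textit{distinct} eigenvalues of $A$. We write $u_0=\sum b_ke_k$, where $b_k\ge0$ and $e_k$ is an eigenfunction for $a_k$ with $\|e_k\|_X=1$. We assume that
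\begin{equation}\label{eq:data}
\sum_ka_k^2b_k^2<\infty\qquad\text{and}\qquad b_k\ge ck^{-p}\ \text{ for some }c,p>0.
\end{equation}
For example, $b_k=k^{-p}$ is allowed for every sufficiently large $p$.

\begin{theorem}\label{thm:exact}
Suppose that the distinct eigenvalues of $A$ are regular of type $(q,D)$ with $q\ge2$, and that $u_0$ satisfies \eqref{eq:data}. Then, as $r\to\infty$,
\[
\|u(t)-\Pi_r^Xu(t)\|_X=\exp\big(-(1+o(1))\,\Psi(\log(1/\eps_r))\big)
\]
uniformly for $t\in[0,T]$.
\end{theorem}

\begin{proof}
The errors at any two times differ by at most $\sqrt T\eps_r$, which is negligible compared with the claimed rate. It therefore suffices to take $t=0$.

For $v\in X$ we have $K_0^*v=(u_t(\cdot),v)_X$. By the uniqueness of Dirichlet series, $K_0^*$ is injective on the span of the $e_k$, so all $\sigma_i$ are positive. Applying Theorem \ref{thm:sums} to a fixed multiple of $(u(t)-u_0,v)_X$ gives
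\begin{equation}\label{eq:cont}
|(u_0,v)_X|\le CM_\eta(\eps)\qquad\text{if }\|v\|_X\le1\text{ and }\|K_0^*v\|_{L^2(0,T)}\le\eps.
\end{equation}
Unit vectors orthogonal to $X_r$ satisfy $\|K_0^*v\|\le\sigma_{r+1}\le\eps_r$. This proves the upper bound.

Next we compare $\eps_r$ with $\sigma_{r+1}$. By \eqref{eq:data}, $u_t$ is bounded and analytic in the right half-plane, with values in $X$. On an interval $[s,2s]$, its Taylor polynomial of degree $n-1$ about the midpoint has error $O(3^{-n})$. Use these polynomials for $s=T/2,\dots,T/2^n$, and use zero on $[0,T/2^n]$. Their values lie in a space of dimension at most $n^2$, so $\eps_{n^2}^2\le C2^{-n}$. It follows that
\begin{equation}\label{eq:summable}
\sum_i\sigma_i^\eta<\infty\quad\text{for every }\eta>0.
\end{equation}
Hence $\sigma_{r+1}^2\le\eps_r^2\le C\sigma_{r+1}^{2-\eta}$ for each small $\eta$, and $E_r:=\log(1/\sigma_{r+1})\sim\log(1/\eps_r)$.

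For the lower bound, set $\theta=0$ if $q>2$. Fix $0<\eta<1-\theta$, and let
\[
E=\frac{1-\theta+3\eta}{1-\theta-\eta}\,E_r.
\]
For large $r$ we have $(1+\eta)\Psi(E)\le(\theta+\eta)E$. Take $f$ as in \eqref{eq:ext}, using Lemma \ref{lem:ext2} or Lemma \ref{lem:ext3}. Since $|f^{(n)}|\le(CE)^n$ on $[0,T]$, a Taylor polynomial of degree $O(E)$ approximates $f$ within $e^{-E}$ in $C^1[0,T]$. Markov's inequality then gives $|f'|\le CE^2e^{-E}$ on $[0,T]$.

Let $v=\sum_{k\ge1}(c_k/b_k)e_k$, so that $(u(t),v)_X=f(t)-c_0$. For large $r$,
\[
\|v\|_X\le E^C,\qquad\|K_0^*v\|\le CE^2e^{-E},\qquad|(u_0,v)_X|\ge\tfrac12e^{-(1+\eta)\Psi(E)}.
\]
We claim that $\Pi_r^Xu_0$ contributes little to the last inner product. The singular value decomposition gives $|(v,\varphi_i)_X|\le\|K_0^*v\|/\sigma_i$, and \eqref{eq:cont} gives $|(u_0,\varphi_i)_X|\le C\sigma_i^{\theta-\eta}$. By \eqref{eq:summable} and the choice of $E$,
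\[
|(\Pi_r^Xu_0,v)_X|\le CE^2e^{-E}\sum_{i\le r}\sigma_i^{\theta-1-\eta}\le CE^2e^{-E+(1-\theta+2\eta)E_r}=CE^2e^{-\eta E_r}e^{-(\theta+\eta)E}.
\]
This is $o(e^{-(1+\eta)\Psi(E)})$, which proves the claim. Consequently,
\[
\|u_0-\Pi_r^Xu_0\|_X\ge\frac{|(u_0-\Pi_r^Xu_0,v)_X|}{\|v\|_X}\ge\tfrac14E^{-C}e^{-(1+\eta)\Psi(E)}
\]
for all large $r$. Since $\eta$ is arbitrarily small, the proof is complete.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $d\ge2$, and suppose that the eigenvalues of $A$ are simple and regular of type $(d,D_\Omega)$. Then Theorem \ref{thm:pod} becomes false, for every $m$, if the factor $1-\eta$ in $M_\eta$ is replaced by any number greater than $1$.
\end{corollary}

\begin{proof}
Take $u_0$ satisfying \eqref{eq:data} with $\|u_0\|_X=1$. Let $V^h=\operatorname{span}\{e_k\}_{k\le n}$ and $u^1=\sum_{k\le n}b_ke_k$. As $n,N\to\infty$, the step function with values $\partial u^j$ converges to $u_t$ in $L^2(0,T;X)$ by dominated convergence. Thus the discrete POD operators, regarded as operators on $L^2(0,T)$, converge in the Hilbert--Schmidt norm. For each of the infinitely many $r$ with $\sigma_r>\sigma_{r+1}$, both $\eps_r$ and $\Pi_r^X$ converge. The stronger bound would pass to the limit and contradict Theorem \ref{thm:exact}.
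\end{proof}

The same argument applies to any finite element family for which $u^1\to u_0$ in $X$ and the DQs converge to $u_t$ in $L^2(0,T;X)$. Also, the lower bound in Theorem \ref{thm:exact} holds for every ROM with values in $X_r$, since its error is at least the projection error.

\section{Examples}\label{sec:ex}

\subsection{Generic Boxes}

The box with side lengths $\ell_1,\dots,\ell_d$ has eigenvalues $\nu\pi^2\sum_in_i^2/\ell_i^2$, where the $n_i$ are positive integers. Counting lattice points gives Weyl's law with remainder $O(x^{d-1})$. By the Borel--Cantelli lemma, for almost every choice of side lengths there is a $c>0$ such that
\[
\Big|\sum_ik_i\ell_i^{-2}\Big|\ge c|k|^{-d}\quad\text{for all nonzero }k\in\mathbb Z^d.
\]
The eigenvalues are then simple and regular of type $(d,D_\Omega)$, so Theorem \ref{thm:exact} and Corollary \ref{cor:sharp} apply when $d\ge2$.

For such a rectangle, $\theta$ is approximately $0.040$, $0.376$, and $0.998$ when $\nu T/|\Omega|$ equals $0.01$, $0.1$, and $1$. Thus the first snapshot matters most for short simulations or small diffusion. For such a box in three dimensions, the error decays more slowly than every power of $\eps_r$, however large $T$ is.

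\subsection{The Square and the Cube}

In the undiscretized problem only the distinct eigenvalues matter, so symmetry changes the answer.

For the unit square, the eigenvalues are $\nu\pi^2$ times sums of two squares, and these integers have density zero by Landau's theorem. Inequality \eqref{eq:cont} uses only Theorem \ref{thm:sums}, so it holds with $q=2$ and every $D>0$. The pointwise error is therefore $O(\eps_r^{1-\eta})$ for every $\eta>0$ and every $T$.

For the unit cube, the distinct eigenvalues are $\nu\pi^2n$, where $n$ is a sum of three positive squares. By Legendre's theorem and \cite{GCC}, these are the positive integers not of the form $4^j(8l+7)$, apart from those of the form $4^js$ with $s$ in a finite set. There are $\frac56y+O(\log y)$ of them up to $y$. The sequence is thus regular of type $(2,5/(6\nu\pi^2))$. For data satisfying \eqref{eq:data}, Theorem \ref{thm:exact} gives the exact rate
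\[
\eps_r^{\theta+o(1)},\qquad\theta=\frac2\pi\arcsin\tanh\frac{3\pi^2\nu T}5.
\]

\section{Conclusions}

In this work, we determined what the single snapshot in the approach of \cite{LS} contributes for the unforced heat equation. In one dimension it can be removed, and the pointwise projection and ROM error bounds survive up to a term of arbitrarily high order in $\Delta t$. In two dimensions its removal leaves a H\"older bound, and in higher dimensions it leaves a bound weaker than every power of the eigenvalue tail. These bounds are sharp, including their leading constants, for simple regular spectra. This gives a quantitative reason to keep the first snapshot in multidimensional computations.

The lower bounds are asymptotic, and we have not tested numerically how many modes are needed before they become visible. We verified the spectral gap condition only for boxes, and the square and the cube show that some such condition is necessary. Time dependent coefficients and nonlinear equations, whose solutions are no longer exponential sums, are not covered by our methods.

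\end{document}
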